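\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\snake}{\mathrel{|\!\!\sim}}
\newcommand{\pent}{\models_{\mathrm{P}}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\mat}{\mathit{mat}}
\newcommand{\ant}{\mathit{ant}}
\newcommand{\Enc}{\mathit{Enc}}
\newcommand{\Simul}{\textsc{Sim}}

\title{Learning System P Knowledge Bases\\ from Default Rules with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a set of defaults ``if alpha then typically beta'' can be learned, up to equivalence in System P, from a truthful teacher who answers membership and equivalence queries. If queries may be arbitrary defaults, every propositional knowledge base can be learned in expected polynomial time with a SAT oracle, and the output has the minimum possible number of defaults. For Horn knowledge bases we show that a single disjunction makes the difference. They can be learned in deterministic polynomial time, without a SAT oracle, when queries, counterexamples and intermediate hypotheses use Horn defaults extended with one disjunction in the antecedent. If queries and hypotheses only use defaults that lead from a conjunction of literals to a clause, any learner has to write $2^{\Omega(\sqrt n)}$ defaults in the worst case, where $n$ is the number of atoms. With such membership queries, learning is at least as hard as learning DNF formulas with membership queries, whichever efficiently evaluable hypotheses are used.
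\end{abstract}

\section{Introduction}

An expert who is unable to write down a logical theory can often still judge a statement such as ``penguins typically do not fly''. Ku\v{z}elka, Davis and Schockaert \cite{KDS} turned this observation into a learning problem: given defaults that are labeled as valid or invalid, find a theory that respects System P \cite{KLM} and reproduces the labels. They presented it as the non-monotonic analogue of learning from entailment. Their hypotheses are possibilistic logic theories. They showed that fitting a sample with a given pool of formulas is $\Sigma_2^P$-complete, and they therefore used a heuristic.

Classical learning from entailment has a central positive result: Horn theories can be identified in polynomial time by asking about Horn clauses \cite{FP,AFP}. Here we ask what can be achieved for defaults, when the target is an unknown knowledge base and the valid defaults are its consequences in System P. There are two obstacles. A knowledge base describes a whole family of plausibility orderings, whereas a possibilistic logic theory describes only one, so there is no stratification to recover. Moreover, classical learners can start from a valid rule with an overly specific body and generalize it later, but a default whose antecedent is made more specific is in general no longer valid.

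We make three contributions. First, we reduce the learning of System P knowledge bases from rankings of worlds to the learning of classical formulas (Theorem~\ref{thm:rank}). As a consequence, \emph{every} propositional knowledge base can be learned from arbitrary defaults in expected polynomial time with a SAT oracle, and the output has as few defaults as possible (Theorem~\ref{thm:all}). Second, we learn Horn knowledge bases in deterministic polynomial time, using Horn defaults extended with one disjunction in the antecedent (Theorem~\ref{thm:horn}). Third, we show that the disjunction cannot be dropped, so that the direct analogue of the classical Horn theorem is false. With defaults from a conjunction of literals to a clause, which is the format of the algorithm in \cite{KDS}, there is an unconditional lower bound of $2^{\Omega(\sqrt n)}$ (Theorem~\ref{thm:lower}). If only the membership queries are restricted in this way, the problem remains as hard as learning DNF formulas with membership queries (Theorem~\ref{thm:dnf}). All our results concern a teacher whose answers are correct.

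\section{Related work}

The learner in \cite{KDS} receives a random sample, which may be noisy, and asks no questions. Our results do not bear on the complexity of fitting such a sample. The closest work on query learning is by Persia and Ozaki \cite{PO}, who transfer polynomial learnability from classical logics, including Horn logic, to their possibilistic extensions. Their examples are formulas with explicit certainty weights and their target determines one possibility distribution, so a classical learner can be run for each weight. We also run several classical learners side by side, but in our setting there are no weights that could tell these learners what to learn. We know of no earlier polynomial upper bound or superpolynomial lower bound for exactly learning System P knowledge bases with membership and equivalence queries.

Preferential conditionals are closely related to convex geometries and antimatroids; see \cite{Marti}. Antimatroids have a unique minimal description by critical circuits \cite{KL}, and their acquisition from experts has been studied in knowledge space theory \cite{Doignon,YHM}. That work assumes an explicitly listed ground set, which in our case would be the set of all $2^n$ worlds. The complexity of reasoning with Horn defaults is analysed in \cite{EL}. Kraus, Lehmann and Magidor \cite{KLM} showed that for Horn defaults with atomic consequents, the Or rule of System P can be replaced by the weaker Loop rule. Our Lemma~\ref{lem:proto} is a structural result in the same spirit, although we find that disjunction does matter for learning.

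Several of our techniques have known origins. Charging each stored counterexample to a different target rule goes back to \cite{AFP}. The classical learner behind Theorem~\ref{thm:all} is that of \cite{BCGKT}. Lower bounds based on a hidden string go back to \cite{Angluin}, and the strategy of making membership queries answerable without the secret is due to \cite{AK}.

\section{Background}

\subsection{System P}

Fix an alphabet $\Sigma$ of $n$ atoms. A \emph{world} is a subset of $\Sigma$, and a $\gamma$-world is a world that satisfies the formula $\gamma$. Inside formulas, a set of atoms stands for its conjunction. A \emph{knowledge base} $\Delta$ is a set of $m$ defaults $\alpha\snake\beta$, with $\alpha$ and $\beta$ propositional formulas. We write $\|\Delta\|$ for its length. A world \emph{falsifies} $\alpha\snake\beta$ if it satisfies $\alpha\wedge\neg\beta$.

A \emph{ranking} is a finite, possibly empty sequence of worlds, with the most typical world first. Repetitions are allowed. A ranking satisfies $\alpha\snake\beta$ if its first $\alpha$-world, if there is one, satisfies $\beta$. It is a \emph{model} of $\Delta$ if it satisfies every default in $\Delta$. We write $\Delta\pent d$ if all models of $\Delta$ satisfy the default $d$. This is the same as derivability in System P, which is sound and complete for finite linearly ordered models \cite{KLM,LM}. Two knowledge bases are \emph{equivalent} if they have the same models, or equivalently the same consequences.

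For a set $S$ of defaults, let
\[
\ant(S)=\bigvee_{(\alpha\snake\beta)\in S}\alpha,
\qquad
\mat(S)=\bigwedge_{(\alpha\snake\beta)\in S}(\alpha\rightarrow\beta).
\]
A default is \emph{open} in a ranking $\sigma$ if no world of $\sigma$ satisfies its antecedent, and \emph{closed} otherwise. Let $\Open(\sigma)$ be the set of defaults of $\Delta$ that are open in $\sigma$. Prefixes of models are models, and for a model $\sigma$ and a world $\omega$,
\begin{equation}\label{eq:append}
\sigma\omega\text{ is a model}\quad\text{iff}\quad\omega\models\mat(\Open(\sigma)).
\end{equation}
In particular, a world that can be appended to $\sigma$ can be appended to every model that contains all worlds of $\sigma$.

We say that $S$ is \emph{confined to} $\gamma$ if $\mat(S)\wedge\ant(S)\models\gamma$. This property is preserved under unions, so $\Delta$ has a largest subset that is confined to $\gamma$. We denote it by $\Act_\Delta(\gamma)$, or simply $\Act(\gamma)$, and call its members \emph{active} for $\gamma$. The following lemma restates the standard entailment test for System P \cite{Adams,LM,DP}. It is proved in the appendix.

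\begin{lemma}\label{lem:act}
For all formulas $\alpha,\beta,\gamma,\gamma'$:
\begin{enumerate}
\item[(a)] Every model $\sigma$ of $\Delta$ without $\gamma$-worlds has $\Act(\gamma)\subseteq\Open(\sigma)$. Equality holds for some such model with at most $m$ worlds.
\item[(b)] $\Delta\pent\gamma\snake\beta$ iff $\gamma\wedge\mat(\Act(\gamma))\models\beta$.
\item[(c)] If $\Delta\pent\gamma\snake\gamma'$, and in particular if $\gamma\models\gamma'$, then $\Act(\gamma)\subseteq\Act(\gamma')$.
\item[(d)] If $(\alpha\snake\beta)\in\Act(\gamma)$ then $(\alpha\snake\beta)\in\Act(\alpha)\subseteq\Act(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:birds}
Let $\Delta=\{\mathit{bird}\snake\mathit{flies},\ \mathit{penguin}\snake\mathit{bird},\ \mathit{penguin}\snake\neg\mathit{flies}\}$. Then $\Act(\mathit{penguin})$ consists of the last two defaults, while $\Act(\mathit{bird})=\Act(\mathit{flies})=\Delta$. Hence $\Delta\pent\mathit{flies}\snake\neg\mathit{penguin}$. Neither $\mathit{bird}\wedge\mathit{red}\snake\mathit{flies}$ nor $\mathit{bird}\snake\neg\mathit{red}$ is entailed. A possibilistic logic theory that yields $\mathit{bird}\snake\mathit{flies}$ yields one of these two defaults, so no such theory has the same consequences as $\Delta$.
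\end{example}

\subsection{Learning Theory}\label{sec:lt}

We use the exact learning model of \cite{Angluin}. A \emph{membership query} asks for the label of an example. An \emph{equivalence query} submits a hypothesis. The teacher accepts it if it labels all examples correctly, and otherwise returns an arbitrary counterexample. We assume w.l.o.g.\ that a learner stops only when a hypothesis is accepted. A \emph{classical learner} has a formula as its target and worlds as its examples. We rely on the following results.
\begin{itemize}
\item Monotone DNF formulas \cite{Angluin} and Horn theories \cite{AFP} have deterministic polynomial-time classical learners whose hypotheses belong to the same class. For $k$ Horn clauses, $O(kn)$ equivalence queries suffice.
\item A polynomial-time exact learner whose hypotheses can be evaluated in polynomial time yields a polynomial-time PAC learner with membership queries, for every distribution of the examples \cite{Angluin}.
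\item With a SAT oracle, one can sample almost uniformly, in randomized polynomial time, from the strings of a given length that pass a given polynomial-time test \cite{JVV}.
\item If there are one-way functions secure against polynomial-size circuits, then polynomial-time PAC learnability of DNF formulas with membership queries implies their polynomial-time PAC learnability without queries \cite{AK}. The latter fails if local pseudorandom generators of every polynomial stretch exist, in the sense assumed in \cite{DV}. Both statements allow arbitrary hypotheses that can be evaluated in polynomial time.
\end{itemize}

\section{Learning from Default Rules with Queries}

Whether a knowledge base can be learned turns out to depend on the syntax of the defaults that the learner and the teacher exchange. We write Horn clauses as $B\rightarrow h$, with $B\subseteq\Sigma$ and $h\in\Sigma\cup\{\bot\}$.

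\begin{definition}[Languages]
Let $A,A'\subseteq\Sigma$ and let $c$ be a Horn clause. Then $A\snake c$ is a \emph{Horn default} and $A\vee A'\snake c$ is a \emph{Horn$^\vee$ default}. A Horn default is \emph{literal-Horn} if $c$ is a literal. A default is \emph{conjunctive} if its antecedent is a conjunction of literals and its consequent is a clause.
\end{definition}

\noindent Every Horn default is both conjunctive and Horn$^\vee$. For a language $\mathcal{L}$ of defaults, the task of \emph{learning from $\mathcal{L}$} is the following.
\begin{description}
\item[Given:] The alphabet $\Sigma$, and a teacher who knows $\Delta\subseteq\mathcal{L}$. For $d\in\mathcal{L}$, the teacher says whether $\Delta\pent d$. For a hypothesis $\Gamma\subseteq\mathcal{L}$, the teacher either accepts or returns some $d\in\mathcal{L}$ that is entailed by exactly one of $\Gamma$ and $\Delta$.
\item[Do:] Find a knowledge base that is equivalent to $\Delta$.
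\end{description}
Unless stated otherwise, ``model'' means a model of the target $\Delta$.

\subsection{Learning from Rankings}

We begin with a variant in which the examples are rankings. A membership query asks whether a ranking is a model of $\Delta$, and a counterexample to $\Gamma$ is a model of exactly one of $\Gamma$ and $\Delta$.

\begin{theorem}\label{thm:rank}
Let $L_1$ and $L_2$ be deterministic classical learners such that, for every $S\subseteq\Delta$, $L_1$ learns $\ant(S)$ and $L_2$ learns $\mat(S)$ within $q$ queries and time $t$. Then $\Delta$ can be learned from rankings with $O(m^2q)$ equivalence queries, in time polynomial in $m$, $n$, $t$ and the length of the longest counterexample. Each default in the output has a hypothesis of $L_1$ as its antecedent and a hypothesis of $L_2$ as its consequent. No knowledge base equivalent to $\Delta$ has fewer defaults than the output.
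\end{theorem}

The algorithm keeps a list of \emph{records}, which is initially empty. A record consists of a model $\tau$, a world $\omega$ such that $\tau\omega$ is not a model, a log of labeled worlds, and one run of each of $L_1$ and $L_2$. Its \emph{blame set} is the set of defaults in $\Open(\tau)$ that $\omega$ falsifies. This set is non-empty by \eqref{eq:append}, and it is used only in the analysis. To \emph{probe} a world $\nu$ in a record, we give it one of three labels and add it to the log:
\begin{itemize}
\item If $\tau\nu$ is not a model, the label is $(1,0)$.
\item If $\tau\nu\omega$ is a model, the label is $(1,1)$.
\item Otherwise the label is $(0,1)$, and we replace $\tau$ by $\tau\nu$. If some logged world with label $(1,0)$ can now be appended to $\tau$, we \emph{restart} the record: we keep $\tau$ and $\omega$, erase the log, and start $L_1$ and $L_2$ anew.
\end{itemize}
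After a probe, $\tau$ is still a model and $\tau\omega$ is still not one. Hence $\Open(\tau)$ and the blame set can only shrink, and they never become empty.

A membership query of $L_i$ is answered by probing the world and returning the $i$-th component of its label. When the two learners of every record are waiting at equivalence queries, say with hypotheses $\varphi$ and $\psi$, we submit the set $\Gamma$ of the defaults $\varphi\snake\psi$, one per record. If a counterexample is returned, we cut it down to its shortest prefix $\sigma=\nu_1\dots\nu_k$ that is still a counterexample. Then $\sigma'=\nu_1\dots\nu_{k-1}$ is a model of both $\Gamma$ and $\Delta$. We probe $\nu_1,\dots,\nu_k$, in this order, in every record. The round ends as soon as a record restarts, or a label differs from $(\varphi(\nu_j),\psi(\nu_j))$. In the latter case $\nu_j$ is passed as a counterexample to a learner that was wrong. If neither happens, we call the round \emph{quiet} and create a new record with $\tau=\sigma'$ and $\omega=\nu_k$.

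The analysis rests on two lemmas.

\begin{lemma}\label{lem:log}
After every probe, the label of each logged world is its pair of truth values for $\ant(\Open(\tau))$ and $\mat(\Open(\tau))$. A world labeled $(1,1)$ satisfies the antecedent of every default in the blame set.
\end{lemma}
\begin{proof}
A logged world with label $(1,0)$ cannot be appended to the current $\tau$, because of the restart rule. So it falsifies an open default, and in particular it satisfies an open antecedent. A world labeled $(0,1)$ occurs in $\tau$, so it satisfies no open antecedent. Now let $\nu$ have label $(1,1)$. When it was probed, it satisfied $\mat(\Open(\tau))$, and it closed every default in the blame set, since $\omega$ could follow it. Both properties persist as these sets shrink. As the blame set stays non-empty, $\nu$ continues to satisfy $\ant(\Open(\tau))$.
\end{proof}

\begin{lemma}\label{lem:quiet}
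In a quiet round, $\sigma$ is not a model of $\Delta$, and the blame set of the new record is disjoint from the blame sets of all other records.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ is a model of $\Delta$. Then it violates some $\varphi\snake\psi$ in $\Gamma$, and its first $\varphi$-world is $\nu_k$. In the corresponding record, $\nu_1,\dots,\nu_{k-1}$ are labeled $(0,1)$ and appended to $\tau$, after which $\nu_k$ is labeled $(1,0)$. But $\nu_k$ can be appended to $\sigma'$, and hence to $\tau$, a contradiction.

So $\sigma$ is a model of $\Gamma$ and not of $\Delta$. Consider any old record. If $\nu_k$ is not labeled $(1,0)$ there, it falsifies no default of $\Open(\tau)$, so the two blame sets are disjoint. Otherwise $\nu_k$ falsifies the record's default $\varphi\snake\psi$, so there is a least $j<k$ with $\nu_j\models\varphi$. When $\nu_j$ is probed, $\nu_1,\dots,\nu_{j-1}$ have been appended to $\tau$, so $\tau\nu_j$ is a model. Its label is therefore $(1,1)$. By Lemma~\ref{lem:log}, the whole blame set of the old record is closed in $\sigma'$, whereas the new blame set is contained in $\Open(\sigma')$.
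\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:quiet}, the blame sets are pairwise disjoint non-empty subsets of $\Delta$, so there are at most $m$ records. The teacher's answers are equally valid for any knowledge base equivalent to $\Delta$, and the two lemmas do not use the assumption on $L_1$ and $L_2$. The number of records is therefore at most the cardinality of any such knowledge base, which proves minimality.

A record restarts only when $\Open(\tau)$ has just become smaller, hence fewer than $m$ times. At any moment, by Lemma~\ref{lem:log}, all answers that its learners have received since the last restart are correct for $\ant(S)$ and $\mat(S)$, where $S$ is the current set $\Open(\tau)$. Each run is thus a prefix of a legitimate run, and takes at most $q$ queries and time $t$. Every round but the last creates a record, restarts a record or answers a query of a classical learner. So there are $O(m^2q)$ rounds. The number of probes is then polynomial, and each probe adds at most one world to one ranking and one log.
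\end{proof}

For instance, if all antecedents are monotone DNF formulas and all consequents are Horn theories, then $\ant(S)$ is a monotone DNF formula and $\mat(S)$ is a Horn theory of polynomial size. Such knowledge bases can thus be learned from rankings in deterministic polynomial time.

\subsection{Arbitrary Knowledge Bases}

We now return to learning from defaults. Like the algorithm in \cite{KDS}, our first learner may call a SAT solver.

\begin{theorem}\label{thm:all}
There is a randomized algorithm with a SAT oracle that learns every knowledge base $\Delta$ from the language of all defaults. Its expected running time is polynomial in $n$, $\|\Delta\|$ and a bound on the length of the counterexamples. Its output has length polynomial in $n$ and $\|\Delta\|$, and has the minimum number of defaults among all knowledge bases equivalent to $\Delta$.
\end{theorem}

\begin{lemma}\label{lem:convert}
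Membership and equivalence queries about rankings can be answered in polynomial time, given a SAT oracle and a teacher for the language of all defaults.
\end{lemma}
\begin{proof}
Let $[\nu]$ be the conjunction of literals that is true only in the world $\nu$. For a model $\tau$, let $\gamma_\tau$ be the conjunction of $\neg[\nu]$ over the worlds $\nu$ of $\tau$. A model without $\gamma_\tau$-worlds only uses worlds of $\tau$, and $\tau$ is itself such a model. So $\Act(\gamma_\tau)=\Open(\tau)$ by Lemma~\ref{lem:act}(a). Hence, for $\nu$ not in $\tau$, the ranking $\tau\nu$ is a model iff $\Delta$ does not entail $\gamma_\tau\snake\neg[\nu]$. This answers a membership query, one prefix at a time.

An equivalence query $\Gamma$ is passed to the teacher. Suppose that $\gamma\snake\beta$ is returned. We need a model, of the knowledge base that does not entail this default, which violates it. If that knowledge base is $\Gamma$, the proof of Lemma~\ref{lem:act} constructs such a model with the SAT oracle. Suppose that it is $\Delta$.

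We maintain a conjunction of literals $\lambda$, initially empty, such that $\Delta$ does not entail $\gamma\snake\beta\vee\neg\lambda$. For each atom $p$, one of $\lambda\wedge p$ and $\lambda\wedge\neg p$ keeps this property. We thus find a world $\nu\models\gamma\wedge\neg\beta$ that is the first $\gamma$-world of some model.

Call a set $U$ of worlds \emph{sufficient} if there is a model $\rho\nu$ in which all worlds of $\rho$ lie in $U$ and satisfy $\neg\gamma$. If the formula $\chi_U$ defines $U$, this holds iff $\Delta$ does not entail $\gamma\vee\neg\chi_U\snake\neg[\nu]$. Supersets of sufficient sets are sufficient. By Lemma~\ref{lem:act}(a,b), applied to $\gamma\vee\neg\chi_U$, every sufficient set has a sufficient subset of at most $m$ worlds, all satisfying $\neg\gamma$.

Let $I_j$ consist of the first $j$ worlds in lexicographic order, a set that is defined by a formula with $O(n)$ literals. Starting from $F=\emptyset$, find by binary search the least $j$ such that $F\cup I_j$ is sufficient. If $j>0$, add the $j$-th world to $F$ and repeat. The values of $j$ strictly decrease. Removing any member of $F$ from the current set $F\cup I_j$ leaves a subset of a set that was insufficient when that member was added. So $F$ is contained in every sufficient subset of $F\cup I_j$. The process therefore stops with a sufficient set $F$ of at most $m$ worlds, none of which satisfies $\gamma$.

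Finally, start from the empty ranking and append unused worlds of $F$ for as long as this can be done while keeping a model. If $\rho\nu$ witnesses that $F$ is sufficient, the first unused world of $\rho$ can always be appended. So all of $\rho$ gets used, and appending $\nu$ gives a model that violates $\gamma\snake\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We run the algorithm of Theorem~\ref{thm:rank} through Lemma~\ref{lem:convert}. For $L_1$ and $L_2$ we take the randomized halving algorithm of \cite{BCGKT}. We recall its analysis, since here its target is not fixed in advance.

This algorithm keeps a bound $s$, initially 1. Let $V$ be the set of formulas of bit length at most $s$ that agree with the counterexamples received so far. While $V$ is empty, $s$ is doubled. The hypothesis is the majority of $O(n)$ almost uniform samples from $V$, written as a formula of polynomial size. By Hoeffding's inequality and a union bound over the $2^n$ worlds, with probability at least $1/2$ the hypothesis agrees on each world with at least a quarter of $V$. In that case every possible counterexample removes a quarter of $V$.

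By Lemma~\ref{lem:log}, the counterexamples of a run always agree with some formula of length $O(\|\Delta\|)$, so $s=O(\|\Delta\|)$ throughout. Since $|V|\le 2^{s+1}$, a quarter of $V$ can be removed only $O(\|\Delta\|)$ times in a run. The number of queries in a run is therefore dominated by a sum of $O(\|\Delta\|)$ independent geometric variables with mean 2. There are at most $2m^2$ runs, so the expected time is polynomial. The proof of minimality is unchanged.
\end{proof}

\subsection{Horn Knowledge Bases}

The queries behind Theorem~\ref{thm:all} can be complicated formulas. For Horn targets, simple questions are enough. Entailment between Horn$^\vee$ defaults can be decided in polynomial time (see the appendix), so in the next theorem both the learner and the teacher are efficient.

\begin{theorem}\label{thm:horn}
Every set $\Delta$ of $m$ Horn defaults can be learned from the language of Horn$^\vee$ defaults, deterministically and in time polynomial in $m$ and $n$, with $O(m^2n)$ equivalence queries. Every hypothesis is entailed by $\Delta$, and the accepted hypothesis can be converted in polynomial time into an equivalent set of Horn defaults.
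\end{theorem}

Write $\Delta=\{\delta_1,\dots,\delta_m\}$ with $\delta_i=(A_i\snake c_i)$. We may assume that no $\delta_i$ is entailed by the others. Let $T(\gamma)=\mat(\Act(\gamma))$, which is a Horn theory with at most $m$ clauses. For $A\subseteq\Sigma$, let $C(A)$ be the least world that contains $A$ and satisfies $T(A)$, and let $C(A)=\bot$ if there is none. We treat $\bot$ as an additional conjunction. By Lemma~\ref{lem:act}(b), $C(A)$ can be found with $n+1$ membership queries, and by Lemma~\ref{lem:act}(c),
\begin{equation}\label{eq:closure}
\Act(C(A))=\Act(A).
\end{equation}
We call the conjunctions $W_i=C(A_i)$ the \emph{prototypes} of $\Delta$. In Example~\ref{ex:birds} they are $\{\mathit{bird},\mathit{flies}\}$ and $\{\mathit{penguin},\mathit{bird}\}$. The next three lemmas show that the theories $T(W_i)$ determine all the answers, that a relevant prototype can be found, and that its theory can be queried.

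\begin{lemma}\label{lem:proto}
For $\gamma=A\vee A'$, the set $\Act(\gamma)$ is the union of the sets $\Act(W)$ over the prototypes $W$ that entail $\gamma$. In particular, $\Act(A\vee A')=\Act(A)\cup\Act(A')$.
\end{lemma}
\begin{proof}
The union is contained in $\Act(\gamma)$ by Lemma~\ref{lem:act}(c). Conversely, let $\delta\in\Act(\gamma)$. By Lemma~\ref{lem:act}(d) there are indices $i$ with $\delta_i\in\Act(\gamma)$ and $\delta\in\Act(A_i)$. Choose one for which $\Act(A_i)$ is maximal under inclusion. By \eqref{eq:closure} it suffices to show that $W_i$ entails $\gamma$, and we may assume $W_i\neq\bot$.

Let $\delta_j\in\Act(\gamma)$ with $A_j\subseteq W_i$. Then $\Act(A_i)=\Act(W_i)\subseteq\Act(A_j)$, and equality holds by maximality. Hence $\delta_j\in\Act(A_i)$, so the world $W_i$ does not falsify $\delta_j$. This shows that the world $W_i$ satisfies $T(\gamma)$. It also satisfies $A_i$, and hence $\gamma$, by confinement. So $W_i$ contains $A$ or $A'$, which gives both claims.
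\end{proof}

\begin{lemma}\label{lem:find}
Given $\gamma=A\vee A'$ and a $\gamma$-world $\omega$ that violates $T(\gamma)$, one can find, with $O(n^2)$ Horn$^\vee$ membership queries, a prototype $W$ such that $W$ entails $\gamma$ and $\omega$ violates $T(W)$.
\end{lemma}
\begin{proof}
Compute $C(\omega)$. Suppose first that $C(\omega)\neq\omega$. Then $\omega$ falsifies some $\delta_i\in\Act(\omega)$. Since $A_i\subseteq\omega$, Lemma~\ref{lem:act}(c,d) gives $\Act(\omega)=\Act(A_i)$. By confinement, $T(\omega)\wedge A_i$ entails every atom of $\omega$. So $C(\omega)=W_i$, and by \eqref{eq:closure} this prototype is as required.

Now suppose that $C(\omega)=\omega$, so that $\omega$ satisfies $T(\omega)$. Call $E\subseteq\Sigma$ \emph{excluding} if $\omega$ violates $T(E)$. By Lemma~\ref{lem:proto}, this holds iff $\omega$ violates the Horn theory $T(E\vee\omega)$, that is, iff
\[
\Delta\pent E\vee\omega\snake(\omega\rightarrow h)\quad\text{for some }h\in(\Sigma\setminus\omega)\cup\{\bot\}.
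\]
So the property can be tested with $n+1$ queries. It is inherited by subsets, and one of $A$ and $A'$ has it. By trying to add each atom once, we extend that set to a maximal excluding set $E$. By Lemma~\ref{lem:proto}, there is a prototype $W$ that entails $E$ and such that $\omega$ violates $T(W)$. We have $W\neq\bot$, because $\Act(\bot)\subseteq\Act(\omega)$. By maximality, $W=E$.
\end{proof}

For a prototype $W$ and a clause $c=(B\rightarrow h)$ with $h\notin B$, let
\[
\Enc(W,c)=\{\,W\vee B\snake W,\ \ W\vee B\snake c\,\}.
\]
The first default abbreviates one Horn$^\vee$ default for each atom of $W$, or the default $B\snake\bot$ if $W=\bot$. Note that $\Enc(W,c)$ is confined to $W$ and that $\mat(\Enc(W,c))\models c$.

\begin{lemma}\label{lem:enc}
$T(W)\models c$ iff $\Delta$ entails all defaults in $\Enc(W,c)$. In that case $T(W)\models\mat(\Enc(W,c))$.
\end{lemma}
\begin{proof}
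If $T(W)\models c$, the world $B$ violates $T(W)$, so $B$ contains an antecedent from $\Act(W)$. By confinement $T(W)\wedge B\models W$, and so $T(W)\models\mat(\Enc(W,c))$. As $\Act(W)\subseteq\Act(W\vee B)$, Lemma~\ref{lem:act}(b) yields both defaults. Conversely, the first default gives $\Act(W\vee B)=\Act(W)$ by Lemma~\ref{lem:act}(c), and the second then gives $T(W)\wedge B\models h$.
\end{proof}

The last lemma removes the disjunctions once learning is complete. Its proof is in the appendix.

\begin{lemma}\label{lem:final}
Let $\Gamma$ be equivalent to $\Delta$, and be a union of sets $\Enc(W,c)$ with $T(W)\models c$. Let $\Delta'$ consist of all Horn defaults $D\snake e$, where $D\subseteq\Sigma$ is a disjunct of an antecedent in $\Gamma$ and $e$ is a clause of the Horn theory $\mat(\Act_\Gamma(D))$. Then $\Delta'$ is equivalent to $\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
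For each prototype $W$ found so far, initially none, we run the classical Horn learner of \cite{AFP} with target $T(W)$. By Lemma~\ref{lem:enc} we can test which Horn clauses follow from $T(W)$. This answers its membership queries, as $\nu\models T(W)$ iff no clause $\nu\rightarrow h$ with $h\notin\nu$ follows. If it submits a hypothesis with a clause $B\rightarrow h$ that does not follow, we return the set of atoms entailed by $T(W)\wedge B$ as a counterexample. Otherwise we suspend the run and call its hypothesis $G_W$, omitting tautologies.

When all runs are suspended, we submit
\[
\Gamma=\bigcup_W\ \bigcup_{c\in G_W}\Enc(W,c).
\]
By Lemma~\ref{lem:enc}, $\Delta$ entails $\Gamma$. So a counterexample $\gamma\snake e$ is entailed by $\Delta$ and not by $\Gamma$. We compute a world $\omega$ that satisfies $\gamma\wedge\neg e\wedge\mat(\Act_\Gamma(\gamma))$. By Lemma~\ref{lem:act}(b), such a world exists and violates $T(\gamma)$. Lemma~\ref{lem:find} gives a prototype $W$ that entails $\gamma$ and such that $\omega$ violates $T(W)$.

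If $W$ is new, we start a run for it. Otherwise, the sets $\Enc(W,c)$ with $c\in G_W$ are confined to $W$, and hence contained in $\Act_\Gamma(\gamma)$. So $\omega$ satisfies $G_W$, and we resume the run for $W$ with the counterexample $\omega$. There are at most $m$ runs, and each takes polynomial time and $O(mn)$ equivalence queries. Hence some $\Gamma$ is accepted after $O(m^2n)$ rounds. It entails every default of $\Delta$, so it is equivalent to $\Delta$, and Lemma~\ref{lem:final} applies.
\end{proof}

By the standard conversion, Horn knowledge bases are also PAC learnable in polynomial time with Horn$^\vee$ membership queries and hypotheses, under any distribution on Horn defaults.

\subsection{Lower Bounds for Conjunctive Queries}

In Lemma~\ref{lem:find}, one disjunct of a query selects the active defaults and the other selects the world on which they are tested. We now show that conjunctive queries cannot replace this, even though they may contain negative literals and arbitrary clauses.

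\begin{theorem}\label{thm:lower}
For every $r\geq 9$ there is a family of literal-Horn knowledge bases, with $O(r^2)$ atoms and $O(r^4)$ defaults, with the following property. Consider any learner, possibly randomized and computationally unbounded, whose membership queries and hypotheses consist of conjunctive defaults. For some target in the family and some teacher, with probability more than $1/2$ the learner does not succeed while its queries and hypotheses contain at most $2^{r-3}$ defaults in total. Every counterexample of this teacher is literal-Horn or belongs to the submitted hypothesis.
\end{theorem}

\begin{theorem}\label{thm:dnf}
Suppose that literal-Horn knowledge bases are PAC learnable in polynomial time from literal-Horn examples and conjunctive membership queries, using any hypotheses that can be evaluated in polynomial time. Then DNF formulas are PAC learnable in polynomial time with membership queries. Hence no such learner exists under the two cryptographic assumptions of Section~\ref{sec:lt}.
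\end{theorem}

Both theorems use the same construction. Let $X=\{x_v^0,x_v^1: 1\le v\le N\}$, and for $z\in\{0,1\}^N$ let $X_z=\{x_v^{z_v}:1\le v\le N\}$. We view a DNF formula $f$ in $N$ variables as a set of terms $J\subseteq X$, so that $f(z)=1$ iff $J\subseteq X_z$ for some term $J$. Let $Y$ be an $r\times r$ grid of atoms, with $r\ge 9$, let $a$ be a further atom, and put $\Sigma_0=X\cup Y\cup\{a\}$ and $Z_0=X\cup Y$. The \emph{decoys} are the following subsets of $\Sigma_0$:
\[
Z_0\setminus\{y\}\ \ (y\in Y),\qquad
Z_0\setminus\{x_v^0,x_v^1\}\ \ (1\le v\le N),\qquad
\Sigma_0\setminus K\ \ (K\text{ a column of }Y).
\]
No decoy contains both $a$ and a full row of $Y$. We add a new atom $u_Z$ for each decoy $Z$, and an atom $u_0=u_{Z_0}$. For $Q\subseteq Y$, the knowledge base $\Delta_{f,Q}$ consists of the following defaults:
\begin{itemize}
\item[(D1)] $u_Z\snake p$ for $p\in Z$, and $u_Z\snake\neg p$ for $p\in\Sigma_0\setminus Z$, where $Z$ is a decoy or $Z_0$;
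\item[(D2)] $a\wedge R\snake u_Z$ for every row $R$ and every decoy $Z$;
\item[(D3)] $a\wedge Y\wedge x_v^0\wedge x_v^1\snake u_0$ for $1\le v\le N$;
\item[(D4)] $a\wedge Q\wedge J\snake u_0$ for every term $J$ of $f$.
\end{itemize}
We write (D1)$_Z$ for the defaults with antecedent $u_Z$, and $\Delta_0$ for (D1)--(D3), which depends on neither $f$ nor $Q$. The idea is that a query which activates (D4) in an unintended way will almost always activate a decoy as well. The decoy rules out all worlds that contain $a$ and a full row, and a world without a full row is unlikely to contain $Q$.

We choose $Q\subseteq Y$ uniformly at random. Call $Q$ \emph{generic} if it meets every column and misses at least two atoms of every row. This fails with probability at most $r2^{-r}+r(r+1)2^{-r}=r(r+2)2^{-r}$. For generic $Q$ we will use three facts.
\begin{enumerate}
\item[(i)] The world $w_Z=Z\cup\{u_Z\}$ falsifies no default and satisfies no antecedent other than $u_Z$. Indeed, it lacks $a$ or it misses a whole column.
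\item[(ii)] Let $\gamma$ be a conjunction of literals that negates no atom other than $a$. If $w_Z\models\gamma$, then (D1)$_Z$ is confined to $\gamma$, and hence active. Otherwise none of (D1)$_Z$ is active, by (i) and Lemma~\ref{lem:act}(a).
\item[(iii)] Let $\rho$ list the worlds $w_Z$ for all decoys $Z$, followed by the worlds $\{a\}\cup R\cup\{u_Z:Z\text{ a decoy}\}$ for all rows $R$. As no row contains $Q$, the latter worlds falsify only defaults that the former have closed. So $\rho$ is a model. It closes (D2), and (D1)$_Z$ for every decoy $Z$.
\end{enumerate}
These targets are also consistent in the sense of System Z \cite{Pearl}, with at most two levels. The worlds $w_Z$ show that the defaults in (D1) are tolerated, and the world in which all atoms are true verifies all the remaining defaults.

Let $d_z$ be the literal-Horn default $X_z\wedge Y\snake\neg a$. We need two lemmas, one for each type of query.

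\begin{lemma}\label{lem:sim}
There is a polynomial-time procedure \Simul{} that takes a conjunctive default $d$, asks for at most one value of $f$, and has no access to $Q$, with the following property. For each $d$, the probability that $Q$ is generic and \Simul{} is wrong about whether $\Delta_{f,Q}\pent d$ is at most $2^{-r}$. Moreover, for generic $Q$ we have $\Delta_{f,Q}\pent d_z$ iff $f(z)=1$.
\end{lemma}
\begin{proof}
Let $d=(\gamma\snake\beta)$, let $A$ be the set of atoms that occur positively in $\gamma$, and let $Q$ be generic. We use Lemma~\ref{lem:act}(a,b) throughout. If no default of (D4) is active for $\gamma$, then $\Act(\gamma)=\Act_{\Delta_0}(\gamma)$, so the correct answer is the one for $\Delta_0$, which can be computed in polynomial time. \Simul{} applies the first of the following cases that fits.

\emph{Case 1: $\gamma$ negates an atom $p\neq a$.} Consider the ranking
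\[
w_{Z_0}\cup\{p\},\quad X\cup Q\cup\{a,u_0,p\},
\]
preceded by $w_Z$ if $p=u_Z$. The first displayed world lacks $a$ and does not falsify (D1)$_{Z_0}$. The second contains $u_0$ and, by genericity, no full row. So each of them falsifies only defaults of (D1) that are already closed, and the ranking is a model. It closes (D4), and it has no $\gamma$-world because all its worlds contain $p$. \Simul{} gives the answer for $\Delta_0$, which is correct.

\emph{Case 2: $\gamma$ negates $a$, or $u_0\in A$.} No $\gamma$-world falsifies (D3) or (D4). If $\gamma$ negates $a$, the same is true of (D2). If $u_0\in A$, then $\rho$ has no $\gamma$-world, so (D2) is inactive. Only the active part of (D1) matters, and it is known by (ii). So \Simul{} can compute the correct answer.

In the remaining cases, $\gamma=A$ and $u_0\notin A$.

\emph{Case 3: $A\subseteq w_Z$ for a decoy $Z$.} The union of (D1)$_Z$ and (D2) is confined to $A$, and hence active. Let $S$ consist of (D2) and the active part of (D1). If the Horn formula $A\wedge\neg\beta\wedge\mat(S)$ is unsatisfiable, \Simul{} correctly answers yes. Otherwise it answers no. Let $M$ be the least world satisfying this formula, which does not depend on $Q$. If $M$ contained $a$ and a full row, it would contain $u_Z$, and then $M\cap\Sigma_0=Z$, which is impossible. So $M$ does not falsify (D3), and the answer is correct unless $M$ falsifies (D4). That requires $a\in M$ and $Q\subseteq M$. If $a\in M$, then $M$ misses an atom in each of the $r$ rows, so $Q\subseteq M$ has probability at most $2^{-r}$.

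\emph{Case 4: $A\not\subseteq Z_0$.} \Simul{} gives the answer for $\Delta_0$. The ranking $w_{Z_0},\ X\cup Q\cup\{a,u_0\}$ is a model that closes (D4). It has no $A$-world, and hence the answer is correct, unless $A\subseteq X\cup Q\cup\{a\}$. This requires $A\subseteq\Sigma_0$. As Case 3 does not apply, $A$ then meets each of the $r$ columns, so the inclusion has probability at most $2^{-r}$.

\emph{Case 5: $A\subseteq Z_0$.} As Case 3 does not apply, $A$ contains $Y$ and meets every pair $\{x_v^0,x_v^1\}$. The union of (D1)$_{Z_0}$, (D3) and (D4) is confined to $A$. All other defaults are inactive, since $\rho$ has no $A$-world. Let $S$ consist of (D1)$_{Z_0}$ and (D3). If $A\wedge\neg\beta\wedge\mat(S)$ is unsatisfiable, the answer is yes. Otherwise let $M$ be the least world satisfying it. If $a\notin M$, then $M$ does not falsify (D4), and the answer is no. If $a\in M$, then no world satisfying the formula contains $u_0$, because of $u_0\snake\neg a$. By (D3), $M\cap X=X_z$ for some $z$, and \Simul{} asks for $f(z)$. If $f(z)=0$, then $M$ does not falsify (D4), and the answer is no. If $f(z)=1$, then every world satisfying the formula contains $M$ and falsifies a default of (D4), and the answer is yes.

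Finally, $d_z$ falls under Case 5, with $M=X_z\cup Y\cup\{a\}$.
\end{proof}

\begin{lemma}\label{lem:eq}
Let $f$ consist of the empty term, let $Q$ be generic, and let $\Gamma$ be a set of conjunctive defaults entailed by $\Delta_{f,Q}$. If no antecedent in $\Gamma$ has $X_z\cup Y$ or $Q\cup\{a\}$ as its set of positive atoms, then $\Gamma$ does not entail $d_z$.
\end{lemma}
\begin{proof}
Put $A=X_z\cup Y$. Let $\sigma$ list all proper subsets of $A$, then all proper subsets of $Q\cup\{a\}$, then $\rho$, and finally
\[
w_{Z_0},\qquad Q\cup\{a,u_0\},\qquad A\cup\{a\}.
\]
The proper subsets satisfy no antecedent of $\Delta_{f,Q}$. The world $Q\cup\{a,u_0\}$ falsifies only defaults of (D1)$_{Z_0}$, which $w_{Z_0}$ has closed. The last world falsifies only (D2) and (D4), which are closed by then. So $\sigma$ is a model of $\Delta_{f,Q}$, and hence of $\Gamma$.

Obtain $\sigma'$ by deleting $w_{Z_0}$ and $Q\cup\{a,u_0\}$. Its first $A$-world is $A\cup\{a\}$, so it violates $d_z$. Suppose that it also violates some $\gamma\snake\beta$ in $\Gamma$. Then the first $\gamma$-world of $\sigma$ is one of the deleted worlds, and $A\cup\{a\}$ satisfies $\gamma$ too. The set $B$ of positive atoms of $\gamma$ lies in the intersection of these two worlds, which is $A$ or $Q\cup\{a\}$. By assumption the inclusion is proper. So $B$ is a $\gamma$-world that occurs in $\sigma$ before the deleted worlds, a contradiction.
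\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=r$ and let $f$ consist of the empty term. The family consists of all $\Delta_{f,Q}$ with $Q$ generic. Each of them entails every $d_z$. Run the learner against the following strategy, which does not depend on $Q$, for as long as it has written at most $q=2^{r-3}$ defaults. Membership queries are answered by \Simul. Given a hypothesis $\Gamma$, we return a member of $\Gamma$ that \Simul{} rejects, if there is one. Otherwise we return some $d_z$ such that $X_z\cup Y$ is not the set of positive atoms of any antecedent in $\Gamma$. Such a $z$ exists because $|\Gamma|<2^r$.

The defaults written in this run are independent of $Q$. So, except with probability at most $(r(r+2)+2q)2^{-r}<1/2$, the set $Q$ is generic, \Simul{} is right about all these defaults, and none of their antecedents has $Q\cup\{a\}$ as its set of positive atoms. By Lemma~\ref{lem:eq}, all answers are then correct for $\Delta_{f,Q}$, and no hypothesis is accepted. By averaging, for some fixed generic $Q$ this happens with probability more than $1/2$ over the learner's coins. The teacher for this $Q$ follows the strategy whenever its answer is correct. Otherwise it answers truthfully, taking counterexamples from $\Gamma\cup\Delta_{f,Q}$.
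\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
We are given random examples and membership queries for a DNF formula $f$, a bound on its size, an accuracy $\varepsilon$ and a failure probability $\eta$. The running time $t$ of the assumed learner on $\Delta_{f,Q}$, with parameters $\varepsilon$ and $\eta/2$, is polynomial in $r$, $N$, the size bound, $1/\varepsilon$ and $1/\eta$. So we can choose $r$, polynomially bounded in the other parameters, with $(r(r+2)+t)2^{-r}\le\eta/2$.

We run the learner for at most $t$ steps. Each example $(z,f(z))$ is presented as $(d_z,f(z))$, and membership queries are answered by \Simul. This run is independent of $Q$. By Lemma~\ref{lem:sim}, except with probability $\eta/2$, a random $Q$ is generic and the run coincides with the run for the true target $\Delta_{f,Q}$ on the same examples and coins. Hence with probability at least $1-\eta$ it returns a hypothesis $h$ such that $z\mapsto h(d_z)$ has error at most $\varepsilon$ for $f$.
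\end{proof}

\section{Conclusions}

We have shown that knowledge bases under System P can be learned exactly, without committing to a single plausibility ordering. With arbitrary defaults as queries and a SAT oracle, every propositional knowledge base can be learned in expected polynomial time, with the minimum number of defaults. Horn knowledge bases can be learned in deterministic polynomial time from Horn$^\vee$ defaults, but not from conjunctive defaults, and in particular not from their own language. This has a practical reading: an interface for eliciting defaults should be able to ask what is typical of things that are ``either $A$ or $B$'', even if the rules being elicited contain no disjunctions.

We have not addressed teachers who persistently contradict themselves, which is important for the crowdsourcing application of \cite{KDS}. We also leave open whether the intermediate hypotheses in Theorem~\ref{thm:horn} can be made Horn, and whether the exponent $\sqrt n$ that results from Theorem~\ref{thm:lower} is optimal.

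\appendix

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:act}]
Let $S=\Act(\gamma)$ and let $\sigma$ be a model. If some world of $\sigma$ satisfies $\gamma\vee\ant(S)$, then all of $S$ is open before the first such world. That world satisfies $\mat(S)$ by \eqref{eq:append}, and hence $\gamma$ by confinement. So $S$ is open in every model without $\gamma$-worlds, and the first $\gamma$-world of any model satisfies $\mat(S)$.

Now start from the empty ranking $\sigma$. As long as some world satisfies
\begin{equation}\label{eq:greedy}
\mat(\Open(\sigma))\wedge\ant(\Open(\sigma))\wedge\neg\gamma,
\end{equation}
append such a world. Each step keeps a model and closes a default, so there are at most $m$ steps. At the end, $\Open(\sigma)$ is confined to $\gamma$ and contains $S$, so it equals $S$. Any world satisfying $\gamma\wedge\mat(S)$ can be appended, and then becomes the first $\gamma$-world. This proves (a) and (b).

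For (c), by confinement and (b) we have $\mat(S)\wedge\ant(S)\models\gamma\wedge\mat(S)\models\gamma'$. For (d), a single default is confined to its own antecedent. Moreover, $\Act(\alpha)\cup S$ is confined to $\gamma$, because $\Act(\alpha)$ is confined to $\alpha$, which is an antecedent in $S$.
\end{proof}

With a SAT oracle, this construction computes $\Act(\gamma)$ in polynomial time, and it finds a model violating $\gamma\snake\beta$ if there is one. No oracle is needed if the knowledge base is Horn$^\vee$ and $\gamma\snake\beta$ is Horn$^\vee$ or conjunctive. In that case both \eqref{eq:greedy} and $\gamma\wedge\neg\beta\wedge\mat(S)$ are disjunctions of polynomially many Horn formulas.

\begin{proof}[Proof of Lemma~\ref{lem:final}]
By Lemma~\ref{lem:act}(b), $\Gamma$ entails $\Delta'$, and $\Delta'$ entails every consequence of $\Gamma$ whose antecedent is one of the disjuncts $D$. It suffices to find, for each $i$, a disjunct $D\subseteq A_i$ with $\Gamma\pent D\snake A_i$. Indeed, in a ranking that satisfies $D\snake A_i$, the first $D$-world and the first $A_i$-world coincide. So $\Gamma$, and hence $\Delta'$, entails $D\snake A_i\wedge c_i$, which in turn entails $\delta_i$.

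Suppose first that $C(A_i)\neq A_i$. As $\Gamma$ and $\Delta$ are equivalent, Lemma~\ref{lem:act}(b) shows that the world $A_i$ falsifies a default in $\Act_\Gamma(A_i)$. Its antecedent has a disjunct $D\subseteq A_i$. By confinement, $\mat(\Act_\Gamma(A_i))\wedge D\models A_i$. Since $\Act_\Gamma(A_i)\subseteq\Act_\Gamma(D)$, we obtain $\Gamma\pent D\snake A_i$.

Now suppose that $C(A_i)=A_i$. Some ranking violates $\delta_i$ and satisfies the rest of $\Delta$. Let $\omega$ be its first $A_i$-world, and let $\sigma$ be the part before $\omega$. Then $\sigma$ is a model of $\Delta$ without $A_i$-worlds, so $\Act(A_i)\subseteq\Open(\sigma)$. Hence $\delta_i$ is the only member of $\Act(A_i)$ that $\omega$ falsifies.

Since $\Gamma\pent\delta_i$, the world $\omega$ falsifies a default in $\Act_\Gamma(A_i)$. This default belongs to some $\Enc(W,c)$, and $W$ is a disjunct of its antecedent. By confinement, $\mat(\Act_\Gamma(A_i))\wedge W\models A_i$, so both $\Gamma$ and $\Delta$ entail
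\begin{equation}\label{eq:last}
A_i\vee W\snake A_i .
\end{equation}
By Lemma~\ref{lem:act}(c), $\Act(W)\subseteq\Act(A_i)$. By Lemma~\ref{lem:enc}, $\omega$ violates $T(W)$, so $\delta_i\in\Act(W)$ and therefore $T(W)\wedge A_i\models W$. The world $A_i$ satisfies $T(A_i)$, and hence $T(W)$. So $W\neq\bot$ and $W\subseteq A_i$. Now \eqref{eq:last} reads $W\snake A_i$, and we can take $D=W$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Adams} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, 1975.

\bibitem{Angluin} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem{AFP} D.~Angluin, M.~Frazier, and L.~Pitt. Learning conjunctions of Horn clauses. \emph{Machine Learning}, 9:147--164, 1992.

\bibitem{AK} D.~Angluin and M.~Kharitonov. When won't membership queries help? \emph{Journal of Computer and System Sciences}, 50(2):336--355, 1995.

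\bibitem{BCGKT} N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{Journal of Computer and System Sciences}, 52(3):421--433, 1996.

\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{Proc.\ COLT}, 2021. arXiv:2101.08303.

\bibitem{Doignon} J.-P. Doignon. Learning spaces, and how to build them. In \emph{Proc.\ ICFCA}, LNAI 8478, pages 1--14, 2014.

\bibitem{DP} D.~Dubois and H.~Prade. Conditional objects as nonmonotonic consequence relationships. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 24(12):1724--1740, 1994.

\bibitem{EL} T.~Eiter and T.~Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. \emph{Artificial Intelligence}, 124(2):169--241, 2000.

\bibitem{FP} M.~Frazier and L.~Pitt. Learning from entailment: An application to propositional Horn sentences. In \emph{Proc.\ ICML}, pages 120--127, 1993.

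\bibitem{JVV} M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43:169--188, 1986.

\bibitem{KL} B.~Korte and L.~Lov\'asz. Shelling structures, convexity and a happy end. In \emph{Graph Theory and Combinatorics}, pages 219--232. Academic Press, 1984.

\bibitem{KLM} S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{KDS} O.~Ku\v{z}elka, J.~Davis, and S.~Schockaert. Learning possibilistic logic theories from default rules. In \emph{Proc.\ IJCAI}, 2016. arXiv:1604.05273.

\bibitem{LM} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence}, 55(1):1--60, 1992.

\bibitem{Marti} J.~Marti. Conditional logic is complete for convexity in the plane. \emph{The Review of Symbolic Logic}, published online 2021.

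\bibitem{Pearl} J.~Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{Proc.\ TARK}, pages 121--135, 1990.

\bibitem{PO} C.~Persia and A.~Ozaki. On the learnability of possibilistic theories. In \emph{Proc.\ IJCAI}, 2020. arXiv:2005.03157.

\bibitem{YHM} H.~Yoshikawa, H.~Hirai, and K.~Makino. A representation of antimatroids by Horn rules and its application to educational systems. \emph{Journal of Mathematical Psychology}, 77:82--93, 2017. arXiv:1508.05465.

\end{thebibliography}
}

\end{document}
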